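# Limits of ℓ₁ recovery from independent, corrupted measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how few measurements weighted $\ell_1$ minimization needs to recover a fixed $k$-sparse vector in $\mathbb R^n$, $k\ge2$, when a fraction $\rho$ of the $m$ measurements is corrupted. The sensing matrix may be any random matrix with independent rows. No moment or isotropy condition is imposed.

Our first result is a lower bound. For $0<\rho<1$ and any fixed weight, success probability $1-\rho/200$ for each signal and corruption forces
$$m\ \ge\ \frac{c\,k\ln(en/k)}{(1-\rho)^2\ln(e/\rho)}.$$
Gaussian matrices are therefore order-optimal in this class whenever $\rho$ is bounded away from zero.

Our second result is an ensemble with i.i.d. isotropic subgaussian rows which shows that the factor $\ln(e/\rho)$ cannot be removed. For fixed $k$, the bound is then of the right order for every $\rho$. Without corruption, this ensemble needs only $O(k2^k)$ measurements, whatever $n$ is. Every matrix with independent rows needs at least $2^{k-4}$ once $\ln n\ge k^24^k$, even for success probability $1/2$.

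## 1. Introduction

Let $x^*\in\mathbb R^n$ have at most $k$ nonzero entries, and let $A$ be an $m\times n$ matrix. Basis pursuit estimates $x^*$ from $b=Ax^*$ by
$$\min_x\|x\|_1\quad\text{s.t. }Ax=b.\tag{1.1}$$
If $b=Ax^*+f^*$, where $f^*$ has at most $s=\rho m$ nonzero entries of arbitrary size, the usual replacement is
$$\min_{x,f}\|x\|_1+\lambda\|f\|_1\quad\text{s.t. }Ax+f=b.\tag{1.2}$$

A *uniform* guarantee says that one matrix works for all signals. For $k\ge2$ this requires $m\gtrsim k\ln(en/k)$, whatever the matrix [8, 9]. A *nonuniform* guarantee says that a random matrix works for each fixed signal with high probability. The uniform lower bound does not apply to it, because the bad signal is chosen after seeing the matrix.

Su [1] studies (1.2) for independent isotropic subgaussian rows. His Theorem 2.1 is a uniform guarantee for small $\rho$ with $m\gtrsim k\ln(en/k)$. His Theorem 2.2 is a nonuniform guarantee for any $\rho<1$, under conditions that follow from $m\gtrsim k\ln n/(1-\rho)^2$. His abstract announces the stronger bound $m\gtrsim k\ln k$, in which $n$ does not appear. We ask how far these bounds can be improved by the best choice of row distributions, and whether $n$ can disappear at all.

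### 1.1 Motivation

Independent rows model sensors that choose their measurement vectors without shared randomness, as in the sensor networks considered in [1]. The class includes sampling with replacement from orthonormal systems, anisotropic and heavy-tailed rows, and deterministic rows combined with random ones. A lower bound for the whole class limits all of these designs at once.

### 1.2 Previous works

Sufficient conditions for (1.2) were given by Wright and Ma [2], Li [3], and Nguyen and Tran [4]. For standard Gaussian matrices, Foygel and Mackey [5] obtained the factor $(1-\rho)^{-2}$ for constrained versions of the program. The matching phase transitions were established in [6] and, for the penalized program, in [7].

These converses concern one ensemble. The uncorrupted phase transition [10] extends to a class of matrices with independent standardized entries [11], and Candès and Plan [12] give lower bounds for particular row distributions. Do Ba, Indyk, Price and Woodruff [13] treat all random matrices, but they require stable recovery of signals that are not sparse.

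For exact recovery, no bound growing with $n$ can hold for all random matrices (see Section 4.3). Barvinok, Lee and Novik [14] found the geometric form of this phenomenon. They construct centrally symmetric polytopes of dimension $k^{1+o(1)}$, with arbitrarily many vertices, in which most $k$-sets of vertices span faces. Turning these into nonuniform guarantees uses a random signed permutation of the columns, which couples the rows.

We know of no earlier lower bound growing with $n$ for nonuniform exact recovery that covers all matrices with independent rows.

### 1.3 Our contribution

The table gives the optimal order of $m$ over all matrices with independent rows, for $k\ge2$. The required success probability is $1-\rho/200$ in the first three lines and $1/2$ in the last.

| Corruption | Optimal $m$ | Restriction |
|---|---|---|
| $\rho_0\le\rho<1$ | $k\ln(en/k)/(1-\rho)^2$ | constants depend on $\rho_0>0$ |
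| $0<\rho<1$ | $\ln n/\big((1-\rho)^2\ln(e/\rho)\big)$ | constants depend on $k$ |
| one entry | $\ln n/\ln\ln n$ | $k$ fixed, $n\to\infty$ |
| none | between $2^{k-4}$ and $Ck2^k$ | $\ln n\ge k^24^k$ |

Thus a bound free of $n$ does exist within Su's class of matrices. It must be exponential in $k$, and at the stated reliability a single corrupted entry destroys it.

*Organization of the paper.* Section 2 states the results. Section 3 proves Theorem 2.2 from three lemmas, which are established in Appendix C. Section 4 constructs the examples, and Section 5 lists what remains open. Appendix A collects standard facts. Appendices B and D prove Theorems 2.1 and 2.5.

## 2. Main results

*Notation.* Throughout, $2\le k\le n$, $L=k\ln(en/k)$ and $\rho=s/m$. The rows of $A$ are $a_1,\dots,a_m$. A pair $(x^*,f^*)$ is *admissible* if $\|x^*\|_0\le k$ and $\|f^*\|_0\le s$. It is *recovered* if it is the unique minimizer of (1.2) with $b=Ax^*+f^*$. The letters $c,C$ denote positive absolute constants, and $C_k$ depends only on $k$.

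### 2.1 A lower bound at every level of corruption

**Theorem 2.1.** *Let $A$ have independent rows, let $1\le s\le m$, and fix $\lambda>0$. If each admissible pair is recovered with probability at least $1-\rho/200$, then*
$$m\ln(e/\rho)\ge cL.$$

#### Contribution and relation to previous works

For a constant fraction of corruption this gives $m\gtrsim L$. The order of $m$ in [1, Theorem 2.1] therefore cannot be improved, even after giving up uniformity, stability, isotropy and all moment conditions.

The proof combines the packing argument of [8, 9] with the ghost-sample symmetrization of Vapnik and Chervonenkis [15]. The link between them is that tolerating corruptions with random signs bounds a Rademacher average of the rows. As a result, a signal that defeats one draw of the matrix also defeats an independent draw.

### 2.2 A lower bound under gross corruption

**Theorem 2.2.** *Let $A$ have independent rows and let $0<1-\rho\le2^{-18}$. If $(1-\rho)^2m\le cL$, then there is a fixed admissible pair which, with probability greater than $1/200$, is not a minimizer of (1.2) for any $\lambda>0$.*

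**Corollary 2.3.** *Let $1\le s<m$.*

*(a) Under the hypotheses of Theorem 2.1,*
$$m\ge\frac{cL}{(1-\rho)^2\ln(e/\rho)}.$$

*(b) Let $A$ be standard Gaussian and $m\ge CL/(1-\rho)^2$. For a suitable fixed $\lambda$, each admissible pair is recovered with probability at least $1-\exp(-c(1-\rho)^2m)$.*

#### Contribution and relation to previous works

Part (b) is known in substance [5, 7]. We include a short proof for completeness.

Part (a) shows that, for $\rho\ge1/2$, the only possible improvement in the order of [1, Theorem 2.2] is from $\ln n$ to $\ln(en/k)$. In the range of Theorem 2.2, this remains true even if $\lambda$ is chosen with knowledge of $A$, $x^*$ and $f^*$.

### 2.3 Recovery with little or no corruption

As in [1], a row $a$ is *isotropic* if $\mathbb E\langle a,x\rangle^2=\|x\|_2^2$ for all $x$. It is *subgaussian with parameter* $2$ if $\mathbb Ee^{t\langle a,x\rangle}\le e^{2t^2}$ for all unit $x$ and real $t$.

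**Theorem 2.4.** *Suppose that either*

*(i) $s=0$ and $m\ge Ck2^k$, or*

*(ii) $s\ge1$, $m\ge C_ks$ and $m\ln(m/s)\ge C_k\ln n$.*

*Then there are $\lambda>0$ and a matrix with i.i.d. isotropic rows, subgaussian with parameter $2$, having the following property. For each $k$-set $S$, with probability at least $1-\exp(-c2^{-k}m)$, all admissible pairs with $\operatorname{supp}x^*\subseteq S$ are recovered.*

In case (i), basis pursuit also recovers these signals, since (1.1) is (1.2) restricted to $f=0$.

**Theorem 2.5.** *Let $A$ have independent rows. Suppose that each $k$-sparse $x^*$ is a minimizer of (1.1), with $b=Ax^*$, with probability at least $1/2$. Then*
$$m\ge\min\Big\{2^{k-4},\ \frac{\sqrt{\ln n}}{5k}\Big\}.$$

#### Contribution and relation to previous works

For large $C_k$, the failure probability in Theorem 2.4(ii) is below $1/(200m)\le\rho/200$. So for fixed $k$, Corollary 2.3(a) is matched by Theorem 2.4(ii) when $\rho\le1/C_k$, and by Corollary 2.3(b) otherwise. This gives the second and third lines of the table.

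Theorem 2.4(i) shows that the Gaussian phase transition does not extend, even in order of magnitude, to i.i.d. isotropic subgaussian rows. Theorem 2.5 rules out the bound $O(k\ln k)$ in the abstract of [1] for every matrix with independent rows, even without corruption.

## 3. Proof of Theorem 2.2

*Notation.* Put $\eta=1-\rho$. For a vector $y$, let $y_T$ be its restriction to $T$, padded with zeros. The letters $\sigma,\varepsilon$ denote vectors of independent uniform signs unless stated otherwise. All selections from random matrices are taken measurably.

All our arguments about failure of (1.2) use the following necessary condition.

**Lemma 3.1.** *Suppose $(x^*,f^*)$ minimizes (1.2), and $f^*$ has support $T$ and signs $\sigma_i$. Then for every $z$,*
$$\sum_{i\in T}\sigma_i\langle a_i,z\rangle\le\|(Az)_{T^c}\|_1+\frac{\|x^*+z\|_1-\|x^*\|_1}{\lambda}.\tag{3.1}$$

*Proof.* Compare with the feasible pair $(x^*+tz,f^*-tAz)$. For small $t>0$,
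$$\|f^*-tAz\|_1-\|f^*\|_1=t\|(Az)_{T^c}\|_1-t\sum_{i\in T}\sigma_i\langle a_i,z\rangle.$$
By convexity, $\|x^*+tz\|_1-\|x^*\|_1\le t(\|x^*+z\|_1-\|x^*\|_1)$. ∎

The rows have no prescribed size, so we attach a scale to each matrix. For a matrix $H$ with $n$ columns and $\tau>0$, set
$$K_\tau(H)=\{z:\tau\|z\|_1+4\eta\|Hz\|_1\le1\},\qquad W_\tau(H)=\mathbb E_\sigma\sup_{z\in K_\tau(H)}\langle\sigma,Hz\rangle.$$
The function $\tau\mapsto W_\tau(H)$ is nonincreasing and tends to zero. Define
$$\tau(H)=\inf\{\tau>0:W_\tau(H)\le2\}.$$
The next three lemmas assume $0<\eta\le2^{-18}$.

**Lemma 3.2 (compression).** *For every $m\times n$ matrix $A$ there is a subspace $N$, of codimension at most $2^{36}\eta^2m$, such that*
$$\eta\|Az\|_1\le2^{-13}\tau(A)\|z\|_1\qquad(z\in N).$$

**Lemma 3.3 (transfer).** *Let $A$ have independent rows and let $A'$ be an independent copy. With probability at least $7/8$, all $z$ satisfy*
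$$\|A'z\|_1\le3\|Az\|_1+128\max\{\tau(A),\tau(A')\}\|z\|_1.$$

**Lemma 3.4 (failure).** *Fix an $m\times n$ matrix $H$ and vectors $x^*,z$ with*
$$\|x^*+z\|_1\le\|x^*\|_1-\tfrac14,\qquad\eta\|Hz\|_1\le\tau(H)/256.$$
*Let $T$ be a uniform $s$-subset of $[m]$, independent of $\sigma$. With probability at least $1/64$, the pair $(x^*,\sigma_T)$ is not a minimizer of (1.2) with matrix $H$ for any $\lambda>0$.*

*Construction of the bad pair.* We choose the signal using $A$ and test it on an independent copy $A'$.

1. **Choosing the signal.** Take $N$ from Lemma 3.2 and the packing $\mathcal U$ from Lemma A.1. If $c$ is small, then $20^{\operatorname{codim}N}<|\mathcal U|$. Lemma A.2 with $\epsilon=1/4$ gives distinct $u,v\in\mathcal U$ and $z\in N$ such that $x^*=u-v$ satisfies $\|x^*+z\|_1\le1/4$. Then $x^*$ is $k$-sparse, $\|x^*\|_1\ge1/2$ and $\|z\|_1\le3$.

2. **Passing to the copy.** By symmetry, $\tau(A)\le\tau(A')$ with probability at least $1/2$. With probability at least $3/8$, the conclusion of Lemma 3.3 holds as well. In that case
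$$\eta\|A'z\|_1\le3\,(3\cdot2^{-13}+128\eta)\,\tau(A')\le\tau(A')/256.$$

3. **Choosing the corruption.** Draw $T$ and $\sigma$ independently of everything else. By Lemma 3.4, the pair $(x^*,\sigma_T)$ fails for $A'$ and all $\lambda$ with probability at least $\frac38\cdot\frac1{64}>\frac1{200}$.

4. **Fixing the pair.** The pair takes finitely many values and is independent of $A'$. One of its values therefore fails with probability greater than $1/200$. ∎

Independence of the rows is used only in Lemma 3.3.

## 4. Examples

### 4.1 The ensemble

Each row is a random sign vector whose magnitudes are modulated by a random trigonometric polynomial. About $2^{-k}m$ rows match the signs of $x^*$ on its support. A convex combination of those rows can be made to peak exactly on the support. The peaking polynomial is the classical one for Carathéodory's trigonometric moment curve.

Fix an integer $d\ge1$ and put $Q=\lceil(2n^{1/d})^{4k}\rceil$. Choose $n$ words
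$$(\theta_{1j},\dots,\theta_{dj})\in\{2\pi q/Q:0\le q<Q\}^d,\qquad j\in[n],$$
any two of which agree in fewer than $d/(4k)$ places. Greedy selection succeeds, because each word excludes at most $2^dQ^{d-d/(4k)}\le Q^d/n$ words.

Define the unit vector
$$\psi(\theta)=k^{-1/2}(\cos\theta,\sin\theta,\dots,\cos k\theta,\sin k\theta)\in\mathbb R^{2k}.$$
To draw a row, choose independently and uniformly a *label* $\ell\in[d]$, a unit vector $g\in\mathbb R^{2k}$, and signs $\xi\in\{\pm1\}^n$. Set
$$a(j)=\kappa\,\xi_j\big(1+\langle g,\psi(\theta_{\ell j})\rangle\big),\qquad\kappa=\Big(1+\frac1{2k}\Big)^{-1/2}.\tag{4.1}$$

The entries are uncorrelated and have variance one, so the row is isotropic. Given $(\ell,g)$, they are independent, symmetric and bounded by $2$. Hence the row is subgaussian with parameter $2$.

### 4.2 Proof of Theorem 2.4

Fix a $k$-set $S$. For $\omega\in\{\pm1\}^S$, let $I(\ell,\omega)$ be the set of rows with label $\ell$ and $\xi_S=\omega$. Call this set *full* if the convex hull of its vectors $g_i$ contains the centered ball of radius $1/(4\sqrt k)$. Call $\ell$ *good* if all $2^k$ sets $I(\ell,\omega)$ are full, and *bad* otherwise.

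**Lemma 4.1.** *There is an absolute constant $C_1$ such that, if $m\ge C_1k2^kd$, then fewer than $d/4$ labels are bad with probability at least $1-\exp(-c2^{-k}m)$.*

*Proof.* For a unit vector $v$, the density of $\langle g,v\rangle$ is at most $\sqrt k$. So the half-space $\{\langle g,v\rangle\ge1/(4\sqrt k)\}$ has probability at least $1/4$. A set that meets all these half-spaces is full.

Condition on the labels and signs. The sets are then full independently. By Lemma A.4, a set with $M$ rows fails to be full with probability at most $e^{Ck-cM}$.

Let $t=\lceil d/4\rceil$. The total number of rows in $t$ given sets is binomial with parameters $m$ and $t2^{-k}/d$. Hence none of them is full with probability at most $\exp(Ckt-c'mt2^{-k}/d)$, where $c'=1-e^{-c}$. There are at most $2^d2^{kt}\le2^{(k+4)t}$ choices of $t$ sets with distinct labels. For large $C_1$, the union bound is at most $\exp(-c'2^{-k}m/8)$. ∎

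Put $p_\ell(\theta)=\prod_{j\in S}\sin^2\big((\theta-\theta_{\ell j})/2\big)$.

**Lemma 4.2.** *If $\ell$ is good, then every $z$ satisfies*
$$\|z_S\|_1\le\sum_{j\notin S}\Big(1-\frac{p_\ell(\theta_{\ell j})}{8k}\Big)|z_j|+2\sum_{i\text{ with label }\ell}|\langle a_i,z\rangle|.$$

*Proof.* The trigonometric polynomial $p_\ell$ has degree $k$ and values in $[0,1]$. Write $p_\ell=p_0-\langle w,\psi\rangle$, where $p_0\in[0,1]$ is its mean. Its variance on the circle is $\|w\|_2^2/(2k)\le1/4$, so $\|w\|_2\le\sqrt k$.

Choose $\omega$ with $\omega_jz_j=|z_j|$ on $S$. Since $I(\ell,\omega)$ is full, we can write $w/(4k)$ as a convex combination $\sum\alpha_ig_i$ over that set. Let
$$h=\frac{\sum\alpha_ia_i}{\kappa\,(1+p_0/(4k))}.$$
The factors $1+\langle g_i,\psi\rangle$ are nonnegative. Therefore
$$|h_j|\le\frac{1+(p_0-p_\ell(\theta_{\ell j}))/(4k)}{1+p_0/(4k)}\le1-\frac{p_\ell(\theta_{\ell j})}{8k}.$$
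For $j\in S$, all the rows used have sign $\omega_j$ and $p_\ell(\theta_{\ell j})=0$, so $h_j=\omega_j$. Thus $\|z_S\|_1=\langle h,z\rangle-\sum_{j\notin S}h_jz_j$. The claim follows because $\kappa^{-1}\le2$. ∎

Now suppose that
$$m\ge C_1k2^kd\qquad\text{and}\qquad d>512\,kQ^{2k}s,\tag{4.2}$$
and that the event of Lemma 4.1 occurs. Let $T=\operatorname{supp}f^*$. Since $s\le d/4$, at least $d/2$ labels are good and are carried by no row of $T$.

For $j\notin S$, the choice of words gives $p_\ell(\theta_{\ell j})=0$ for fewer than $d/4$ labels. For every other label, $p_\ell(\theta_{\ell j})\ge Q^{-2k}$. Averaging Lemma 4.2 over the good, uncorrupted labels gives
$$\|z_S\|_1\le(1-\mu)\|z_{S^c}\|_1+\frac4d\|(Az)_{T^c}\|_1,\qquad\mu=\frac{Q^{-2k}}{16k}.$$
Multiplying by $1+\mu/2$ and rearranging gives
$$\|z_{S^c}\|_1-\|z_S\|_1\ge\frac\mu2\|z\|_1-\frac8d\|(Az)_{T^c}\|_1.$$

Take $\lambda=8/d$. Moving from $(x^*,f^*)$ to $(x^*+z,f^*-Az)$ increases the objective by at least
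$$\|z_{S^c}\|_1-\|z_S\|_1+\lambda\|(Az)_{T^c}\|_1-\lambda\|(Az)_T\|_1\ge\Big(\frac\mu2-\frac{16s}d\Big)\|z\|_1,$$
because the entries of $A$ are bounded by $2$. By (4.2), this is positive for $z\ne0$.

It remains to satisfy (4.2). In case (i), take $d=1$. In case (ii), take $d=\lfloor m/(C_1k2^k)\rfloor$. Since $Q\le(4n^{1/d})^{4k}$, it suffices that
$$\ln(d/s)>\ln(512k)+8k^2\ln4+8k^2\,\frac{\ln n}d.$$
For large $C_k$, the hypothesis $m\ge C_ks$ makes the left side at least $\frac12\ln(m/s)$. It also makes the first two terms on the right sum to less than $\frac14\ln(m/s)$. The last term is at most $\frac14\ln(m/s)$ because $m\ln(m/s)\ge C_k\ln n$. ∎

### 4.3 The hypotheses of the lower bounds are needed

*The probability $1-\rho/200$ in Theorem 2.1 cannot be replaced by $0.99$.* Take $d=1$, $m_0=\lceil Ck2^k\rceil$ and $m=400sm_0$. Independently keep each row (4.1) with probability $1/(200s)$, and otherwise replace it by zero.

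A fixed corruption meets only zero rows with probability at least $0.995$, and it then has no effect on the minimization. At least $m_0$ rows survive, except with probability $e^{-m_0/4}$. For large $C$, each admissible pair is therefore recovered with probability at least $0.99$, for every $n$.

*Independence of the rows cannot be dropped.* Let $B$ have $m_0$ rows (4.1) with $d=1$. Let $G$ be an independent $m\times m_0$ standard Gaussian matrix with $(1-\rho)^2m\ge Cm_0$, and put $A=GB$.

Apply (C.2) to $G$, with $n=k=m_0$. For a large fixed $\lambda$, it gives $\lambda(\|f^*-Gy\|_1-\|f^*\|_1)\ge8\|y\|_1$ for all $y$. Setting $y=Bz$ reduces recovery to Theorem 2.4(i), where the weight was $8$. Neither $m$ nor the bound on the failure probability depends on $n$, and that bound tends to zero as $m_0$ grows.

## 5. Conclusions and future work

When a constant fraction of the measurements is corrupted, no matrix with independent rows improves on the Gaussian order for (1.2) at the stated reliability. With few corruptions and fixed $k$, a designed subgaussian ensemble does improve on it, by exactly the factor that the lower bound allows.

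Three gaps remain.

- Without corruption, the bounds $2^{k-4}$ and $Ck2^k$ differ by a factor of order $k$.
- Theorem 2.5 does not decide whether independent rows need order $L$ uncorrupted measurements when $k\gg\ln\ln n$.
- The factor $\ln(e/\rho)$ is shown to be necessary for fixed $k$. It may be removable when $k$ is large.

## Appendix A: Standard facts

**Lemma A.1 (packing).** *There is a set $\mathcal U$ of $\lfloor k/2\rfloor$-sparse vectors of unit $\ell_1$ norm, at mutual $\ell_1$ distance at least $1/2$, with $\ln|\mathcal U|\ge cL$.*

*Proof.* Let $r=\lfloor k/2\rfloor$. If $n\ge8r$, then [16, Lemma 10.12] gives at least $(n/4r)^{r/2}$ subsets of size $r$ whose pairwise intersections have size less than $r/2$. Use their indicators divided by $r$.

If $n<8r$, then $L\le Cr$. The Varshamov–Gilbert bound gives at least $e^{r/8}$ vectors in $\{\pm1\}^r$ at mutual Hamming distance at least $r/4$. Divide them by $r$. ∎

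**Lemma A.2 (cells).** *Let $N$ be a subspace of codimension $D$, and let $0<\epsilon\le1$. The unit $\ell_1$ ball splits into at most $(5/\epsilon)^D$ cells such that, for $u,v$ in one cell, some $z\in N$ has $\|u-v+z\|_1\le\epsilon$.*

*Proof.* By volume comparison, the unit ball of the quotient $\ell_1^n/N$ has an $\epsilon/2$-net of size at most $(1+4/\epsilon)^D$. ∎

**Lemma A.3 (Rademacher sums).** *Let $V\subset\mathbb R^m$ be bounded and nonempty, and put $W=\sup_{y\in V}|\langle\sigma,y\rangle|$.*

*(a) (Contraction [17, §4.2].) $\mathbb E\sup_{y\in V}\sum_i\sigma_i|y_i|\le\mathbb E\sup_{y\in V}\langle\sigma,y\rangle$.*

*(b) ([18].) $\mathbb EW^2\le2(\mathbb EW)^2$.*

Part (b) gives $\mathbb E|\langle\sigma,y\rangle|\ge\|y\|_2/\sqrt2$. With the Paley–Zygmund inequality, it also gives
$$\mathbb P(W\ge\tfrac12\mathbb EW)\ge\tfrac18.\tag{A.1}$$

**Lemma A.4 (the ε-net theorem for half-spaces [19]).** *For any distribution on $\mathbb R^D$, the probability that $M$ independent samples miss some closed half-space of measure at least $1/4$ is at most $e^{CD-cM}$.*

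## Appendix B: Proof of Theorem 2.1

We use only (3.1), so we may replace $A$ by $\lambda A$ and assume $\lambda=1$. Put
$$\delta=\rho/200,\qquad q=\lceil m/s\rceil\le2/\rho,\qquad\epsilon=1/(64q).$$
Split $[m]$ into sets $T_1,\dots,T_q$ of size at most $s$.

Let $A,A',A''$ be independent copies, and let $u$ be uniform on $\mathcal U$ and independent of them. Define
$$Z=\{z\in\ker A:\|u+z\|_1\le1+\epsilon\},\qquad w(H)=\mathbb E_\sigma\sup_{z\in Z}|\langle\sigma,Hz\rangle|.$$
The set $Z$ is compact and contains $0$.

**Step 1: fresh rows have a small Rademacher average on $Z$.** Form a hybrid matrix with the rows of $A'$ on $T_\ell$ and the rows of $A$ elsewhere. By independence of the rows, it has the law of $A$. Except with probability $2\delta$, it recovers both pairs $(u,\pm\sigma_{T_\ell})$.

Its rows outside $T_\ell$ vanish on $Z$, so (3.1) then gives
$$\sup_{z\in Z}\Big|\sum_{i\in T_\ell}\sigma_i\langle a_i',z\rangle\Big|\le\epsilon.$$
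Summing over $\ell$ gives $\sup_Z|\langle\sigma,A'z\rangle|\le q\epsilon$, except with probability $2q\delta$.

Applying (A.1) conditionally on $(A,A',u)$, we get $\mathbb P(w(A')>2q\epsilon)\le16q\delta$. The same holds for $A''$.

**Step 2: two fresh copies nearly agree on $Z$.** Let
$$\Delta=\sup_{z\in Z}\big(\|A''z\|_1-\|A'z\|_1\big).$$
Exchanging $a_i'$ and $a_i''$ for any set of indices preserves the joint law. So $\Delta$ has the law of the nonnegative variable
$$\sup_{z\in Z}\sum_i\varepsilon_i\big(|\langle a_i'',z\rangle|-|\langle a_i',z\rangle|\big).$$
By Lemma A.3(a), its mean over $\varepsilon$ is at most $w(A')+w(A'')$. By Step 1, this is at most $4q\epsilon=1/16$, except with probability $32q\delta$. Markov's inequality gives
$$\mathbb P(\Delta>1/4)\le32q\delta+1/4.$$

**Step 3: a signal that defeats $A''$.** Apply Lemma A.2 to $N=\ker A\cap\ker A'$. There are at most $M=(320q)^{2m}$ cells. Except with probability $M/|\mathcal U|$, the cell of $u$ contains another element $v\in\mathcal U$.

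In that case, set $x^*=u-v$ and choose $z\in N$ with $\|x^*+z\|_1\le\epsilon$. Otherwise set $x^*=0$. The signal $x^*$ is $k$-sparse and independent of $A''$.

Suppose $v$ exists and $\Delta\le1/4$. Then $\|u+z\|_1\le\|v\|_1+\epsilon$, so $z\in Z$. Since $A'z=0$, we have $\|A''z\|_1\le1/4$. Hence
$$\|A''z\|_1+\|x^*+z\|_1-\|x^*\|_1\le\tfrac14+\epsilon-\tfrac12<0.$$
This violates (3.1) for the matrix $A''$ and the pair $(x^*,0)$, which can happen with probability at most $\delta$. Therefore
$$1\le\delta+32q\delta+\tfrac14+M/|\mathcal U|.$$
As $33q\delta\le0.33$, we obtain $|\mathcal U|\le3(640/\rho)^{2m}$. Lemma A.1 completes the proof. ∎

## Appendix C: Supporting lemmas for Theorem 2.2

### C.1 Proof of Lemma 3.2

Let $r=\lfloor2^{-34}\eta^{-2}\rfloor$, so $r\ge2^{-35}\eta^{-2}\ge1$. Fix $\tau>\tau(A)$ and write $|z|_\tau=\tau\|z\|_1+4\eta\|Az\|_1$. We first find a matrix $B$ of rank at most $2m/r$ such that
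$$\|Az\|_1/\sqrt{2r}\le\|Bz\|_1+4|z|_\tau\qquad\text{for all }z.\tag{C.1}$$

If $m\le r$, take $B=0$. Indeed, $\|Az\|_1/\sqrt{2r}\le\mathbb E|\langle\sigma,Az\rangle|\le2|z|_\tau$.

If $m>r$, split $[m]$ into at most $2m/r$ groups $G_\ell$ of size at most $r$. As in CountSketch [20], let $B$ have rows $b_\ell=\sum_{i\in G_\ell}\sigma_ia_i$. Lemma A.3(b) and Cauchy–Schwarz give $\mathbb E\|Bz\|_1\ge\|Az\|_1/\sqrt{2r}$.

Since $A$ is fixed, the $b_\ell$ are independent and symmetric. Symmetrization and contraction give
$$\mathbb E\sup_{z\in K_\tau(A)}\big(\mathbb E\|Bz\|_1-\|Bz\|_1\big)\le2\,\mathbb E\sup_{z\in K_\tau(A)}\sum_\ell\varepsilon_\ell\langle b_\ell,z\rangle=2W_\tau(A)\le4.$$
By homogeneity, some choice of signs satisfies (C.1).

Now $4\eta\sqrt{2r}\le2^{-14}$. On $N=\ker B$, inequality (C.1) therefore gives
$$\eta\|Az\|_1\le2^{-14}\big(\tau\|z\|_1+4\eta\|Az\|_1\big),$$
and so $\eta\|Az\|_1\le2^{-13}\tau\|z\|_1$. The codimension of $N$ is at most $2m/r\le2^{36}\eta^2m$.

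There are finitely many choices of $B$, so one of them works along a sequence $\tau\downarrow\tau(A)$. ∎

### C.2 Proof of Lemma 3.3

Let $H$ consist of the $2m$ rows of $A$ and $A'$, and put $\bar\tau=\inf\{\tau>0:W_\tau(H)\le4\}$. Since $K_\tau(H)\subseteq K_\tau(A)\cap K_\tau(A')$, we have $W_\tau(H)\le W_\tau(A)+W_\tau(A')$. Thus $\bar\tau\le\max\{\tau(A),\tau(A')\}$.

Fix $\zeta>0$ and let $\tau=\bar\tau+\zeta$. Exchanging $a_i$ and $a_i'$ for any set of indices preserves the joint law, and it changes neither $\tau$ nor $K_\tau(H)$. Hence
$$\mathbb E\sup_{z\in K_\tau(H)}\big(\|A'z\|_1-\|Az\|_1\big)=\mathbb E\sup_{z\in K_\tau(H)}\sum_i\varepsilon_i\big(|\langle a_i',z\rangle|-|\langle a_i,z\rangle|\big).$$
By contraction, the mean over $\varepsilon$ on the right is at most
$$\mathbb E_\varepsilon\sup_{z\in K_\tau(H)}\langle\varepsilon,A'z\rangle+\mathbb E_\varepsilon\sup_{z\in K_\tau(H)}\langle\varepsilon,Az\rangle.$$
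By Jensen's inequality, each term is at most $W_\tau(H)\le4$.

The original supremum is nonnegative, so it is at most $64$ with probability at least $7/8$. By homogeneity, all $z$ then satisfy
$$\|A'z\|_1-\|Az\|_1\le64\tau\|z\|_1+256\eta\,(\|Az\|_1+\|A'z\|_1).$$
Since $256\eta\le1/2$, this implies
$$\|A'z\|_1\le3\|Az\|_1+128(\bar\tau+\zeta)\|z\|_1\qquad\text{for all }z.$$
These last events decrease as $\zeta\downarrow0$, so their intersection has probability at least $7/8$. ∎

### C.3 Proof of Lemma 3.4

If $\tau(H)=0$, then $Hz=0$ and (3.1) fails for every $\lambda$. Otherwise put $\tau=\tau(H)/2$, so that $W_\tau(H)>2$.

**Excluding large $\lambda$.** The set $K_\tau(H)$ is symmetric. By (A.1), with probability at least $1/8$ over $\sigma$ there is a vector $y$ with
$$\langle\sigma,Hy\rangle>\tau\|y\|_1+4\eta\|Hy\|_1.$$
Given $\sigma$ and $y$, Markov's inequality gives $\|(Hy)_{T^c}\|_1\le2\eta\|Hy\|_1$ with probability at least $1/2$. So the event
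$$E_1=\big\{\exists y:\ \langle\sigma_T,Hy\rangle>\|(Hy)_{T^c}\|_1+\tau\|y\|_1\big\}$$
has probability at least $1/16$. On $E_1$, condition (3.1) requires $1/\lambda>\tau$.

**Excluding small $\lambda$.** Let
$$E_2=\{\|(Hz)_{T^c}\|_1\le32\eta\|Hz\|_1\},\qquad E_3=\{\langle\sigma_T,Hz\rangle\ge0\}.$$
On $E_2\cap E_3$, condition (3.1) requires $0\le\tau(H)/8-1/(4\lambda)$, that is, $1/\lambda\le\tau$.

By Markov's inequality, $\mathbb P(E_2)\ge31/32$, so $\mathbb P(E_1\cap E_2)\ge1/32$. This intersection is invariant under $\sigma\mapsto-\sigma$. Hence $\mathbb P(E_1\cap E_2\cap E_3)\ge1/64$, and on that event no $\lambda$ satisfies (3.1). ∎

### C.4 Proof of Corollary 2.3

(a) Use Theorem 2.2 if $1-\rho\le2^{-18}$, and Theorem 2.1 otherwise.

(b) Let $\|z\|_*=\max\{\|z\|_2,\|z\|_1/\sqrt k\}$. Its unit ball has Gaussian width at most $C\sqrt L$ [21, Lemma 2.3]. With $T$ and $\sigma_i$ the support and signs of $f^*$, put
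$$F=\sup_{\|z\|_*\le1}\Big[\sum_{i\in T}\sigma_i\langle a_i,z\rangle+\sum_{i\notin T}\big(\mathbb E|\langle a_i,z\rangle|-|\langle a_i,z\rangle|\big)\Big].$$
Symmetrization and contraction give $\mathbb EF\le C\sqrt{mL}$. Also, $F$ is $\sqrt m$-Lipschitz in $A$ for the Frobenius norm.

Let $\beta=\sqrt{2/\pi}\,(m-s)$. By the hypothesis on $m$ and Gaussian concentration, $F\le\beta/8$ with the stated probability. On that event,
$$\|f^*-Az\|_1-\|f^*\|_1\ge\beta\|z\|_2-\tfrac\beta8\|z\|_*\qquad\text{for all }z.\tag{C.2}$$
We also have $\|x^*+z\|_1-\|x^*\|_1\ge\|z\|_1-2\sqrt k\|z\|_2$. With $\lambda=4\sqrt k/\beta$, the objective therefore increases by at least
$$\|z\|_1+2\sqrt k\|z\|_2-\tfrac12\sqrt k\|z\|_*,$$
which is positive for $z\ne0$. ∎

## Appendix D: Proof of Theorem 2.5

We choose $k$ columns on which a nonconstant sign pattern can be recovered only if a single row already displays it.

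Assume $m<2^{k-4}$, so $k\ge5$. Put $\epsilon=1/(8m)$ and $R=16km$. Let $A^{(0)}=A,A^{(1)},\dots,A^{(R)}$ be independent copies, and let $N=\bigcap_{r\ge1}\ker A^{(r)}$.

**Step 1: the support.** Lemma A.2 splits the basis vectors $e_1,\dots,e_n$ into at most $M=(40m)^{Rm}$ cells. Choose a cell with probability proportional to its size. Then draw $j_1,\dots,j_k$ independently and uniformly from it.

The tuple is independent of $A$. Each single $j_t$ is uniform on $[n]$ and independent of all the matrices. The indices are distinct except with probability $k^2M/n$.

Choose $y_t\in e_{j_1}+N$ with $\|y_t-e_{j_t}\|_1\le\epsilon$. For all $t,t'$,
$$y_{t'}-y_t\in N,\qquad\|e_{j_t}+y_{t'}-y_t\|_1\le1+2\epsilon.\tag{D.1}$$

**Step 2: moving one measurement at a time.** Let $A^{(r)}_{-i}$ be $A^{(r)}$ without row $i$. For $i\in[m]$, $j\in[n]$ and $\omega=\pm1$, put
$$\phi_r(i,j,\omega)=\max\big\{\omega\langle a_i,z\rangle:\ A^{(r)}_{-i}z=0,\ \|e_j+z\|_1\le1+2\epsilon\big\}.$$
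Here $a_i$ is always the row of $A^{(0)}$.

The rows are independent, so $\phi_0,\dots,\phi_R$ are i.i.d. given $a_i$. Thus $\phi_0$ is their strict minimum with probability at most $1/(R+1)$.

By (D.1), the vector $y_{t'}-y_t$ is feasible for $\phi_r(i,j_t,\omega)$ whenever $r\ge1$. Take a union bound over the $2km$ triples $(i,t,\omega)$. With probability at least $7/8$,
$$\omega\langle a_i,y_{t'}-y_t\rangle\le\phi_0(i,j_t,\omega)\qquad\text{for all }i,t,t',\omega.\tag{D.2}$$

**Step 3: counting sign patterns.** Assume (D.2) and that the $j_t$ are distinct. Suppose $x^*=\sum_t\sigma_te_{j_t}$ minimizes (1.1). By duality, there is $h=\sum_i\gamma_ia_i$ with $\|h\|_\infty\le1$ and $h_{j_t}=\sigma_t$ for all $t$.

If $A_{-i}z=0$ and $\|e_{j_t}+z\|_1\le1+2\epsilon$, then
$$\sigma_t\gamma_i\langle a_i,z\rangle=\sigma_t\langle h,e_{j_t}+z\rangle-1\le2\epsilon.$$
Write $v_{it}=\gamma_i\langle a_i,y_t\rangle$. Apply (D.2) with $\omega$ equal to the sign of $\sigma_t\gamma_i$, the case $\gamma_i=0$ being trivial. This gives $\sigma_t(v_{it'}-v_{it})\le2\epsilon$. In particular,
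$$|v_{it}-v_{it'}|\le2\epsilon\qquad\text{whenever }\sigma_t=\sigma_{t'}.$$

If $\sigma$ is not constant, take $t,t'$ with $\sigma_t=1$ and $\sigma_{t'}=-1$. Then
$$\sum_i(v_{it}-v_{it'})=\langle h,y_t-y_{t'}\rangle\ge2-2\epsilon\ge1.$$
Some row $i$ therefore has $v_{it}-v_{it'}\ge1/m=8\epsilon$. In that row, each sign class has diameter at most $2\epsilon$, and the two classes are at least $4\epsilon$ apart.

So the classes are obtained by cutting the numbers $\langle a_i,y_1\rangle,\dots,\langle a_i,y_k\rangle$ at their unique largest gap. These numbers do not depend on $\sigma$, so each row accounts for at most two patterns. Including the constant ones, at most $2m+2$ patterns give minimizers.

**Step 4: conclusion.** Draw $\sigma$ uniformly and independently. The signal $x^*$ is $k$-sparse and independent of $A$, so
$$\frac12\le\frac{2m+2}{2^k}+\frac18+\frac{k^2M}n.$$
The first term on the right is less than $1/4$. Hence $n<8k^2(40m)^{16km^2}$. Since $\ln(40m)\le k$ and $\ln(8k^2)\le k^2$, we get $\ln n<17k^2m^2$. Thus $m>\sqrt{\ln n}/(5k)$. ∎

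## References

[1] D. Su, Compressed sensing with corrupted observations, arXiv:1601.06009, 2016.

[2] J. Wright and Y. Ma, Dense error correction via ℓ₁-minimization, *IEEE Trans. Inf. Theory* 56, 2010.

[3] X. Li, Compressed sensing and matrix completion with constant proportion of corruptions, *Constr. Approx.* 37, 2013.

[4] N. H. Nguyen and T. D. Tran, Exact recoverability from dense corrupted observations via ℓ₁-minimization, *IEEE Trans. Inf. Theory* 59, 2013.

[5] R. Foygel and L. Mackey, Corrupted sensing: novel guarantees for separating structured signals, *IEEE Trans. Inf. Theory* 60, 2014.

[6] H. Zhang, Y. Liu and H. Lei, On the phase transition of corrupted sensing, arXiv:1705.07539.

[7] Z. Sun, W. Cui and Y. Liu, Phase transitions in recovery of structured signals from corrupted measurements, arXiv:2101.00599.

[8] N. Linial and I. Novik, How neighborly can a centrally symmetric polytope be?, *Discrete Comput. Geom.* 36, 2006.

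[9] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The Gelfand widths of ℓₚ-balls for 0 < p ≤ 1, *J. Complexity* 26, 2010.

[10] D. Donoho and J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, *J. Amer. Math. Soc.* 22, 2009.

[11] S. Oymak and J. Tropp, Universality laws for randomized dimension reduction, with applications, *Inf. Inference* 7, 2018.

[12] E. Candès and Y. Plan, A probabilistic and RIPless theory of compressed sensing, *IEEE Trans. Inf. Theory* 57, 2011.

[13] K. Do Ba, P. Indyk, E. Price and D. Woodruff, Lower bounds for sparse recovery, *SODA*, 2010.

[14] A. Barvinok, S. J. Lee and I. Novik, Centrally symmetric polytopes with many faces, arXiv:1106.0449.

[15] V. Vapnik and A. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* 16, 1971.

[16] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

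[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[18] R. Latała and K. Oleszkiewicz, On the best constant in the Khinchin–Kahane inequality, *Studia Math.* 109, 1994.

[19] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* 36, 1989.

[20] M. Charikar, K. Chen and M. Farach-Colton, Finding frequent items in data streams, *ICALP*, 2002.

[21] Y. Plan and R. Vershynin, Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach, *IEEE Trans. Inf. Theory* 59, 2013.
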